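\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\SC}{{\rm SC}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\tu}{\tilde u}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}

\begin{document}

\title{Self-Calibrated Detection of Peaks in Gaussian and Log-Concave Random Fields with Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple testing scheme is developed for detecting peaks in a single image whose noise has an unknown dependence structure. The noise is continuous and either Gaussian or log-concave, with a known upper bound on its local size. It need not be stationary, ergodic or differentiable. The basis is an overshoot inequality: among the noise peaks observed above a pre-threshold, counted at a fixed resolution, the expected proportion that exceed a higher level has an explicit bound that is free of the covariance. For Gaussian noise the bound is asymptotically the overshoot law of independent observations. With a pre-threshold chosen from the data, this gives control of the false discovery rate (FDR) in finite samples for every nonnegative signal. For Gaussian noise, the sum of the FDR and the expected fraction of missed peaks is at most that of any fixed threshold $u$, plus the nominal level, plus $O(\log u/u)$. This holds uniformly over covariances, provided the true peaks have bounded size and crowding and the variance on them is bounded below. For log-concave noise of unknown distribution, the comparison holds after a shift of order $\log u$ in the threshold. The margin by which peaks must stand clear of the rest to be found with certainty is asymptotically $2\log u/u$ in the Gaussian case and $\log u$ in the log-concave case, and both constants are optimal.
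\end{abstract}

{\bf Keywords:} random field; overshoot distribution; false discovery rate; unknown covariance; oracle inequality; isoperimetry.

\section{Introduction}

Finding bright spots in a noisy image, as in neuroimaging, microscopy or astronomy, requires knowing how high the noise can reach. This depends on the whole dependence structure of the noise. The maximum of $n$ independent standard normal pixels is about $\sqrt{2\log n}$, while under a common correlation $\rho$ it is about $\sqrt{2(1-\rho)\log n}$. This paper shows that a nearly optimal threshold can be read from the image itself, without modeling or estimating the dependence.

Random field theory computes thresholds from a model of the covariance \cite{Worsley,AT}. Schwartzman, Gavrilov and Adler \cite{SGA} proposed smoothing the data and applying the Benjamini--Hochberg (BH) procedure \cite{BH} to the local maxima, a method called STEM. Cheng and Schwartzman \cite{CS} extended it to Euclidean domains of any dimension. They proved FDR control and power consistency for stationary Gaussian noise with integrable covariance, in the limit of large domains and strong signals. Later work has treated the sphere \cite{Sphere} and the height distribution of peaks for more general known covariances \cite{ZCDS,CYC}. Green and Taylor \cite{GT} allow known non-stationary covariances and control, asymptotically, a ratio of expected numbers of peaks.

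Our starting point is the pre-threshold of \cite{CS}. There one keeps only the local maxima above a level $v$ and computes p-values from an approximate overshoot distribution \cite{CS15}, which involves no correlation parameter. The dependence then enters only through the observed number of maxima above $v$. In \cite{CS} this count is replaced by its expectation using ergodicity, and pre-thresholding is found to bring no gain when the exact height distribution is available. Its use for non-stationary fields is suggested but not analyzed. We show that a suitable version of the observed count is a valid number of tests even when it is far below its expectation. In that situation it carries information that the expectation does not, and pre-thresholding becomes a way of adapting to the dependence.

The procedure has four steps:
\begin{enumerate}[label={(\arabic*)}]
\item {\em Kernel smoothing}, with a kernel fixed in advance.
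\item {\em Candidate peaks}: select and count peaks at a fixed spatial resolution.
\item {\em P-values}: computed from a universal bound on the overshoot above a pre-threshold.
\item {\em Multiple testing}: apply BH at each pre-threshold of a grid, sharing the level among them, and keep the lowest resulting threshold.
\end{enumerate}

There are three main results for Gaussian noise of variance at most one. Theorem \ref{thm:overshoot} bounds the expectation of a ratio of peak counts, where the Kac--Rice formula gives only a ratio of expectations. It yields FDR control in finite samples (Theorem \ref{thm:FDR}). Theorem \ref{thm:oracle} is an oracle inequality with leading constant one. For true peaks of bounded size and crowding, on which the variance is bounded below, the procedure does almost as well as any high threshold chosen with full knowledge of the covariance and the signal. Theorem \ref{thm:margin} gives the exact asymptotic margin needed for such self-calibration. Section \ref{sec:LC} proves counterparts for log-concave noise, where the marginal distributions are unknown too. The gain can be total: Section \ref{sec:example} gives a smooth isotropic ergodic field and a signal for which STEM with exact p-values has asymptotically no more power than FDR, while the new procedure has power tending to one.

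Testing the coordinates of a Gaussian vector is a special case, and we know of no earlier oracle inequality of this kind there either. Thresholds that adapt to dependence have relied on replicates and resampling \cite{MMB} or on a known or estimable covariance \cite{FHG}. Rescaling the p-values that pass a pre-threshold was studied in \cite{EPG,ZSS} as a remedy for conservative nulls, mainly under independence. Under arbitrary Gaussian correlation, ordinary BH can exceed its level $\alpha$ \cite{Dobriban,Lei}, and Wei \cite{Wei} bounded its FDR by $O(\alpha\log(1/\alpha))$. That bound, like the correction of \cite{BY}, is normalized by the total number of tests, so it does not convert dependence into power. Wei's proof is the closest to ours in technique: it stops at a first crossing over levels and uses the convexity of the event of not having stopped. We stop over locations in random order and apply isoperimetry on the resulting convex set. Lower bounds on the number of near-orthogonal near-maximizers of superconcentrated Gaussian fields \cite{DEZ} are related in spirit.

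Two limitations should be kept in mind. The comparison is with thresholds applied to the same smoothed image, not with all procedures. Also, the FDR bound holds at every size, but the remainder in the power bound decays slowly and its constants are not optimized.

\section{The multiple testing scheme}

\subsection{The model}
\label{sec:model}

Let $U\subset\R^N$ be compact; it may be a finite set of pixels. After smoothing, the image is
\[
y(t)=\mu(t)+z(t),\qquad t\in U,
\]
where $\mu\ge0$ is continuous and deterministic and $z$ has continuous sample paths. Fix a resolution $r>0$. Let $B(t,r)$ denote the open ball, and call the nonempty sets $U\cap B(t,r)$, $t\in\R^N$, {\em windows}. We assume one of the following conditions, with a known constant $D\ge0$.
\begin{enumerate}
\item[(G)] The field $z$ is centered Gaussian, ${\rm Var}\,z(t)\le1$ for all $t$, and $\P(\sup_B z>D)\le1/2$ for every window $B$.
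\item[(L)] The finite-dimensional distributions of $z$ are log-concave, and $\P(\sup_B|z|>x)\le e^{D-x}$ for every window $B$ and every $x\ge0$.
\end{enumerate}
A law $P$ is log-concave if $P((1-\lambda)A+\lambda A')\ge P(A)^{1-\lambda}P(A')^\lambda$ for all compact $A,A'$ and $0<\lambda<1$. This holds for every log-concave density and is preserved by linear maps \cite{Borell}. Thus any linear filter of independent uniform, exponential, Laplace or Gaussian variables is log-concave.

The constant $D$ is a crude local bound. Suppose each window has at most $n$ pixels. Then every centered Gaussian field of variance at most one satisfies (G) with $D=\sqrt{2\log n}$. Every log-concave field with $\E z(t)^2\le1$ satisfies (L) with $D=1+\log n$, because then $\P(|z(t)|>x)\le e^{1-x}$ \cite[Lemma 5.17]{LV}. On a continuous domain, if a centered Gaussian field has variance at most one and $\E(z(s)-z(t))^2\le\lambda^2\|s-t\|^2$, then (G) holds with
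\begin{equation}\label{eq:D}
D=\lambda r\sqrt N+2
\end{equation}
by the Sudakov--Fernique and Borell--TIS inequalities \cite{AT}.

\subsection{The self-calibrated STEM algorithm}

The algorithm uses pre-thresholds $v_1<v_2<\cdots\to\infty$ and an overshoot bound $K(u,v_k)$, specified in Sections \ref{sec:pvalues} and \ref{sec:LC}. The function $K(\cdot,v_k)$ is positive, continuous and nonincreasing on $[v_k,\infty)$, with $K(v_k,v_k)=1$. Fix $\alpha\in(0,1)$ and let
\[
\pi_k=\frac1{(k+3)\log^2(k+3)},\qquad\text{so that}\quad\sum_{k\ge1}\pi_k\le\frac1{\log 3}<1.
\]

\begin{alg}[Self-calibrated STEM]\label{alg}
\hfill
\begin{enumerate}[label={(\arabic*)}]
\item {\em Kernel smoothing}: Form the field $y$.
\item {\em Candidate peaks}: Select the highest point of $y$, breaking ties lexicographically, and delete the open ball of radius $2r$ around it. Repeat until $U$ is exhausted. Let $R(u)$ be the number of selected points with $y>u$. Define the {\em effective number of peaks} above $u$ by
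\begin{equation}\label{eq:m}
m(u)=\frac{\big|\bigcup_{t\in U:\,y(t)>u}B(t,r)\big|}{|B(0,r)|},
\end{equation}
where $|\cdot|$ is Lebesgue measure on $\R^N$.
\item {\em P-values}: For a height $u\ge v_k$, set
\[
p(u,v_k)=\tfrac12K(u,v_k)\,\big(2-\log K(u,v_k)\big)^2.
\]
\item {\em Multiple testing}: Declare significant all candidates higher than
\begin{equation}\label{eq:tu}
\tu=\min\big\{u:\ u\ge v_k\ \text{ and }\ m(v_k)\,p(u,v_k)\le\alpha\pi_kR(u)\ \text{ for some }k\big\}.
\end{equation}
\end{enumerate}
\end{alg}

The function $p(\cdot,v_k)$ is continuous and nonincreasing. The minimum in \eqref{eq:tu} exists because $R$ is right-continuous, $v_k\to\infty$, and $m(v_k)=0$ for large $k$. For each $k$, the inequality in \eqref{eq:tu} is the BH rule with $m(v_k)$ tests at level $\alpha\pi_k$.

The candidates include every point that is the strict maximum of $y$ within distance $2r$. They are at least $2r$ apart, and every point of $U$ is at distance less than $2r$ from a candidate that is at least as high. Hence
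\begin{equation}\label{eq:mR}
R(u)\le m(u)\le3^NR(u).
\end{equation}
A small isolated cluster contributes about one to $m(u)$. If $U$ consists of pixels at least $2r$ apart, which we call the {\em vector case}, then every pixel is a candidate and $m(u)=R(u)$ is the number of pixels above $u$.

\subsection{Error definitions}

The null region is $\mathbb S_0=\{t\in U:\mu(t)=0\}$, and a candidate is false if it lies in $\mathbb S_0$. Since $\mu$ is the smoothed signal, the transition region of \cite{CS}, into which smoothing spreads the signal, is not counted as null. Let $V(u)$ be the number of false candidates above $u$. With the convention $0/0=0$, used throughout, define
\[
\FDR(u)=\E\left[\frac{V(u)}{R(u)}\right],\qquad\FDR_\SC=\E\left[\frac{V(\tu)}{R(\tu)}\right].
\]
Let $m_0(u)$ be defined as in \eqref{eq:m} with the union restricted to $t\in\mathbb S_0$. It depends only on the noise on $\mathbb S_0$, and
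\begin{equation}\label{eq:Vm}
V(u)\le m_0(u)\le m(u).
\end{equation}

\subsection{Power}
\label{sec:power}

For statements about power, write $\{\mu>0\}=S_1\cup\dots\cup S_J$, where the $S_j$ are the supports of $J\ge1$ true peaks and may overlap. Let $b\ge1$ be an integer such that each $S_j$ is covered by $b$ windows and each open ball of radius $2r$ meets at most $b$ of the $S_j$. The algorithm does not use $b$. In the vector case we take the $S_j$ to be single pixels, and $b=1$ has the only two properties of $b$ used in the proofs; see \eqref{eq:b}.

Peak $j$ is detected at level $u$ if $\sup_{S_j}y>u$, in which case a candidate above $u$ lies within $2r$ of $S_j$. With $W(u)$ the number of detected peaks, let
\[
\Power(u)=\E[W(u)/J],\qquad\Power_\SC=\E[W(\tu)/J].
\]
A window holds at most one candidate, so
\begin{equation}\label{eq:b}
R(u)-V(u)\le bJ,\qquad W(u)\le bR(u).
\end{equation}

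We also use a pathwise measure of sensitivity. Fix $Q\ge2$. A procedure has {\em margin} $\delta(\cdot)\ge0$ if there is $u_0$ such that, for every domain, every image and every $u\ge u_0$,
\begin{equation}\label{eq:margin}
m(u)\le Q\,R(u+\delta(u))\ \Longrightarrow\ \text{all candidates above $u+\delta(u)$ are declared significant.}
\end{equation}
For instance, in the vector case let $u$ be the realized maximum over the null pixels, which is unknown to the procedure. If a fraction $1/Q$ of the pixels above $u$ clear it by $\delta(u)$, then all those that do are found.

\section{Detection of peaks in Gaussian noise}

\subsection{P-values}
\label{sec:pvalues}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\bP=1-\Phi$, and put
\[
\Psi(x)=\bP(x)\log\frac1{\bP(x)}.
\]

\begin{thm}\label{thm:overshoot}
Let (G) hold. Then for all $u>v\ge D$,
\begin{equation}\label{eq:overshoot}
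\E\left[\frac{m_0(u)}{m_0(v)}\right]\le K(u,v):=\frac{\Psi(u-D)}{\Psi(v-D)}.
\end{equation}
\end{thm}

The proof is given in Section \ref{sec:proof-overshoot}. For fixed $s>0$, $K(v+s/v,v)\to e^{-s}$ as $v\to\infty$, which is also the limit of the overshoot approximation of \cite{CS,CS15}. This limit cannot be lowered: for many independent standard normal pixels in the vector case, the left side of \eqref{eq:overshoot} tends to $\bP(u)/\bP(v)$. So at high levels no Gaussian dependence makes the observed overshoots larger than independence does.

The theorem is a property of the joint law. To see this, take $n$ standard normal variables with $\bP(u)=1/(2n)$ and $0\le v<u$. Couple them so that the events $\{z_i>u\}$ are disjoint, while the events $\{v<z_i\le u\}$ all coincide. Then the expected ratio is $1/2$ for every $n$.

The function $\Psi$ decreases from $1/e$ to $0$ on $\{x:\bP(x)\le1/e\}$. For Gaussian noise, Algorithm \ref{alg} uses the bound \eqref{eq:overshoot} and the pre-thresholds defined on this branch by
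\[
\Psi(v_k-D)=e^{-k},\qquad k=1,2,\dots
\]

\subsection{Error control and oracle power}

\begin{thm}\label{thm:FDR}
Let (G) hold. Then $\FDR_\SC\le\alpha$.
\end{thm}

\begin{thm}\label{thm:oracle}
Let (G) hold and suppose ${\rm Var}\,z(t)\ge\sigma^2>0$ wherever $\mu(t)>0$. Then for every $u$ with $x=u-D\ge2$,
\[
\Power_\SC\ge\Power(u)-\FDR(u)-\varepsilon(u),
\]
where
\[
\varepsilon(u)=\frac3x+\frac{4(D+1+\sqrt{2\log b})}{\sigma^2x}\,\log\frac{20\cdot3^Nb^2x^6}{\alpha}.
\]
Consequently
\[
\FDR_\SC+1-\Power_\SC\le\alpha+\inf_{u\ge D+2}\big\{\FDR(u)+1-\Power(u)+\varepsilon(u)\big\}.
\]
\end{thm}

The proofs are in Sections \ref{sec:proof-FDR} and \ref{sec:proof-power}. The remainder does not involve the correlations, the size of the domain, or the number and heights of the peaks. Consider any sequence of models with $N$, $D$, $b$ and $\sigma$ fixed. If some thresholds $u_n\to\infty$ have $\FDR(u_n)\to0$ and $\Power(u_n)\to1$, then $\Power_\SC\to1$. Overstating $D$ or the variance by a constant factor affects only the remainder, whereas overstating the variance multiplies a Bonferroni threshold.

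The asymptotic regime of \cite{CS} is one such sequence. Let $U$ be a cube of side $L\ge1$, let $J/L^N$ stay bounded below, and let $a=\min_j\sup_{S_j}\mu\to\infty$, with $r$ fixed. At $u=a/2$ we have $W(u)/J\to1$ in probability and $\E V(u)\le\E m_0(u)=O(L^N\bP(u-D))=o(J)$. By \eqref{eq:b}, $\FDR(u)\to0$. Power consistency therefore needs neither stationarity nor ergodicity, nor any relation between $a$ and $L$.

\subsection{Optimal margin}

\begin{thm}\label{thm:margin}
Fix $\alpha$, $D$ and $Q\ge2$.

(i) Algorithm \ref{alg}, with the choices of Section \ref{sec:pvalues}, has margin $(2+o(1))\log u/u$ as $u\to\infty$.

(ii) Suppose a procedure has a margin $\delta$ with $\limsup_{u\to\infty}u\delta(u)/\log u<2$. Then its FDR tends to one along a sequence of vector models with $\mu=0$ and centered Gaussian noise of unit variance.
\end{thm}

The proof is in Section \ref{sec:proof-margin}. The logarithm in (i) comes from sharing the level among the pre-thresholds, and (ii) shows that this cost is unavoidable for the guarantee \eqref{eq:margin}.

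\subsection{An isotropic Gaussian field}
\label{sec:example}

Let $\nu$ be the probability measure on $[e,\infty)$ with $\nu(\lambda,\infty)=(\log\lambda)^{-1/4}$. Let $z$ be the centered Gaussian field on $\R^N$ with
\[
\E[z(0)z(t)]=\int e^{-\|t\|^2/(2\lambda^2)}\,\nu(d\lambda).
\]
It is smooth, stationary and isotropic. Its covariance tends to zero, so it is ergodic, although it violates the integrability condition of \cite{CS}. Let $U=[-L/2,L/2]^N$ and $\mu=ag$, where $g\ge0$ is smooth, has maximum one and vanishes outside $B(0,1)$. Take
\[
a=(1-\beta/4)A,\qquad A=\sqrt{2N\log L},\qquad\beta=(\log L)^{-1/4}.
\]

\begin{prop}\label{prop:example}
In this model, as $L\to\infty$:

(i) Algorithm \ref{alg} with $r=1$ and $D=\sqrt N+2$ has $\FDR_\SC\le\alpha$ and $\Power_\SC\to1$.

(ii) For the STEM algorithm of \cite{CS}, with BH, exact p-values and any fixed pre-threshold $v\in[-\infty,\infty)$, the probability of making any discovery exceeds its FDR by $o(1)$. In particular its power is at most its FDR plus $o(1)$.
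\end{prop}

\section{Detection of peaks in log-concave noise}
\label{sec:LC}

\subsection{Bounding the overshoot}

Under (L) the marginal distributions are unknown and may vary with location. An overshoot inequality still holds.

\begin{thm}\label{thm:overshoot-LC}
Let (L) hold. Then for $0<v<u\le4v/3$,
\[
\E\left[\frac{m_0(u)}{m_0(v)}\right]\le3\exp\big\{-(u-v)(1-2D/u)\big\}.
\]
\end{thm}

Independent standard Laplace pixels show that the limiting rate one is best possible. Since $m_0$ is nonincreasing, the inequality in \eqref{eq:overshoot} holds for all $u\ge v=v_k$ with
\begin{equation}\label{eq:K-LC}
v_k=4D+k,\qquad K(u,v)=\min\Big\{1,\ 3e^{-(1-2D/v)\min(u-v,\,v/3)}\Big\}.
\end{equation}

\subsection{Error control, power and optimal margin}

\begin{thm}\label{thm:LC}
Apply Algorithm \ref{alg} with the choices \eqref{eq:K-LC}.

(i) Under (L), $\FDR_\SC\le\alpha$.

(ii) There is $u_0$, depending only on $\alpha,D,N,b$, such that under (L), for all $u\ge u_0$,
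\[
\Power_\SC\ge\Power(u+4\log u)-\FDR(u)-3/u.
\]

(iii) For fixed $\alpha$, $D$ and $Q\ge2$, the algorithm has margin $(1+o(1))\log u$. If a procedure has a margin $\delta$ with $\limsup_{u\to\infty}\delta(u)/\log u<1$, then its FDR tends to one along a sequence of vector models with $\mu=0$ satisfying (L).
\end{thm}

Thus, with $\alpha,D,N,b$ fixed, if $u_n\to\infty$, $\FDR(u_n)\to0$ and $\Power((1+\eta)u_n)\to1$ for some $\eta>0$, then $\Power_\SC\to1$. One procedure matches the best threshold to first order without knowing either the shape of the noise distribution or its dependence.

\section{Technical details}

\subsection{Supporting results}

The first lemma reduces the expected ratio to an inequality for one window, conditioned on a convex set. The random ordering is the device used in the probabilistic proof of Tur\'an's theorem \cite{AS}. For finite $F$, write $z_F=(z(t))_{t\in F}$.

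\begin{lemma}\label{lem:reduction}
Let $v<u$, and let $\psi\ge0$ be nonincreasing on $(0,1]$. Suppose that for every finite $F\subset\mathbb S_0$, every nonempty $F'\subset F$ contained in a window, and every closed convex $C\subset\R^F$ with $c=\P(z_F\in C)>0$,
\begin{equation}\label{eq:one-step}
\P\Big(z_F\in C,\ \max_{F'}z>u\Big)\le\psi(c)\,\P\Big(z_F\in C,\ \max_{F'}z>v\Big).
\end{equation}
Then $\E[m_0(u)/m_0(v)]\le\int_0^1\psi(c)\,dc$.
\end{lemma}

\begin{proof}
We may assume $\mathbb S_0\ne\emptyset$. Define $m_F$ like $m_0$, with $F$ in place of $\mathbb S_0$. Let $F$ increase along finite sets whose union is dense in $\mathbb S_0$. Since $z$ is continuous and the balls are open, $m_F(u)\uparrow m_0(u)$ and $m_F(v)\uparrow m_0(v)$. The ratios lie in $[0,1]$ and converge, so it suffices to treat a fixed $F$.

As $t$ ranges over $\R^N$, the set $F\cap B(t,r)$ takes finitely many values. Let $F_1,\dots,F_n$ be the nonempty values taken on sets of positive measure, let $\nu_1,\dots,\nu_n$ be these measures, and put $M_i=\max_{F_i}z$. Then
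\[
\frac{m_F(u)}{m_F(v)}=\frac{\sum_i\nu_i1_{\{M_i>u\}}}{\sum_i\nu_i1_{\{M_i>v\}}}.
\]
Order the indices by independent exponential clocks of rates $\nu_i$, independent of $z$. Given $z$, the first index $I$ with $M_I>v$, if there is one, is distributed on $\{i:M_i>v\}$ proportionally to $\nu_i$. The expected ratio is therefore the probability that $I$ exists and $M_I>u$.

Now condition on the clocks, and relabel so that the order is $1,\dots,n$. The event that $M_l\le v$ for all $l<i$ has the form $\{z_F\in C_i\}$ with $C_i$ closed and convex. Call its probability $c_i$. Then $1=c_1\ge\dots\ge c_{n+1}\ge0$ and $\P(z_F\in C_i,M_i>v)=c_i-c_{i+1}$. By \eqref{eq:one-step}, the probability in question is
\[
\sum_i\P(z_F\in C_i,\ M_i>u)\le\sum_{i:\,c_i>0}\psi(c_i)(c_i-c_{i+1})\le\int_0^1\psi(c)\,dc.\qedhere
\]
\end{proof}

Let $H=-\log\bP$ and $h=H'=\phi/\bP$. We use the classical facts that $0<h'<1$ on $\R$ \cite{Sampford} and $x<h(x)<x+1/x$ for $x>0$.

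\begin{lemma}\label{lem:tail}
Let $x'<x$ and $\theta=H(x')/H(x)$. For $w\in[-\infty,\infty)$ put $\rho=\bP(w)/\bP(x)$. Then
\[
\bP\big(w-(x-x')\big)\ge\bP(x')\min(\rho,\rho^\theta).
\]
\end{lemma}

\begin{proof}
If $w\ge x$, then $H(w-x+x')-H(x')\le H(w)-H(x)$ because $h$ increases. This is the bound with $\rho$.

Let $w<x$ and $\kappa=x-w\in(0,\infty]$. Since $(\log h)''=h'-1<0$, the ratio $h(x'-s)/h(x-s)$ decreases in $s$. Hence
\[
\frac{H(x')-H(x'-\kappa)}{H(x)-H(x-\kappa)}=\frac{\int_0^\kappa h(x'-s)\,ds}{\int_0^\kappa h(x-s)\,ds}
\]
decreases in $\kappa$, and is at least its value $\theta$ at $\kappa=\infty$. This is the bound with $\rho^\theta$.
\end{proof}

The next lemma is the anti-concentration argument of \cite{CCK}, written for a non-constant mean.

\begin{lemma}\label{lem:anti}
Under the assumptions of Theorem \ref{thm:oracle}, for all $u$ and all $d>0$,
\[
\Power(u)-\Power(u+d)\le d\,(D+1+\sqrt{2\log b})/\sigma^2.
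\]
\end{lemma}

\begin{proof}
Take finitely many points $t_i\in S_j$. Let $\sigma_i$ be the standard deviation of $z(t_i)$, and put $\xi_i=z(t_i)/\sigma_i$, $a_i=(u-\mu(t_i))/\sigma_i$ and $Y=\max_i(\xi_i-a_i)$. The event $u<\max_iy(t_i)\le u+d$ implies $0<Y\le d/\sigma$.

Among identical $\xi_i$ keep one with the smallest $a_i$. The maximizing index $I$ is then almost surely unique. Regressing the $\xi_l$ on $\xi_i$ shows that $g_i(s)=\P(I=i\mid\xi_i=s)$ is nondecreasing, since correlations are at most one. Also $\phi(s)\le\int_s^\infty w_+\phi(w)\,dw$ for all $s$. So the density of $Y$ at any point $s$ is
\[
\sum_i\phi(s+a_i)g_i(s+a_i)\le\sum_i\E[(\xi_i)_+;\,I=i]\le\sigma^{-1}\E\sup_{S_j}z_+.
\]
Letting the points become dense gives $\P(u<\sup_{S_j}y\le u+d)\le d\sigma^{-2}\E\sup_{S_j}z_+$.

By (G) and Gaussian concentration about the median, $\P(\sup_{S_j}z>D+s)\le b\bP(s)$ for $s\ge0$. With $s_0=\sqrt{2\log b}$, this yields $\E\sup_{S_j}z_+\le D+s_0+b\phi(s_0)\le D+s_0+1$. Now average over $j$.
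\end{proof}

\subsection{The overshoot inequalities}
\label{sec:proof-overshoot}

In both proofs we verify \eqref{eq:one-step}. Fix $F$, $F'$ and $C$, and write
\[
M=\max_{F'}z,\qquad P_u=\P(z_F\in C,M>u),\qquad P_v=\P(z_F\in C,M>v).
\]
We may assume $P_u>0$.

\begin{proof}[Proof of Theorem \ref{thm:overshoot}]
We use the isoperimetric inequality of Bakry and Ledoux \cite{BL}, which also follows from \cite{Caffarelli}. If a probability measure $\gamma'$ on $\R^d$ has a log-concave density with respect to the standard Gaussian measure, then
\[
\gamma'(A^s)\ge\Phi\big(\Phi^{-1}(\gamma'(A))+s\big)
\]
for every Borel set $A$ and $s>0$, where $A^s$ is the open $s$-neighborhood of $A$. This applies to the Gaussian measure conditioned on a convex set of positive measure.

Write $z(t)=\langle e_t,X\rangle$ for $t\in F$, with $X$ standard Gaussian and $\|e_t\|\le1$. Then $M$ is a 1-Lipschitz function of $X$, so the $s$-neighborhood of $\{M>u\}$ lies in $\{M>u-s\}$. Put $x=u-D$, $x'=v-D$ and $\theta=H(x')/H(x)\in(0,1)$. Since $\P(M>D)\le1/2$, the unconditioned inequality with $s=x$ gives $\P(M>u)\le\bP(x)$.

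Define $w$ by $P_u/c=\bP(w)$. Then
\[
\rho=\frac{\bP(w)}{\bP(x)}=\frac{P_u}{c\,\bP(x)}\le\frac1c,
\]
and therefore $\min(\rho,\rho^\theta)\ge\rho c^{1-\theta}$. The event $\{z_F\in C\}$ is convex in $X$. The inequality conditioned on it, followed by Lemma \ref{lem:tail}, gives
\[
\frac{P_v}c\ge\bP\big(w-(u-v)\big)\ge\bP(x')\,\rho\,c^{1-\theta}=\frac{P_u}c\,\frac{\bP(x')}{\bP(x)}\,c^{1-\theta}.
\]
Thus \eqref{eq:one-step} holds with $\psi(c)=c^{\theta-1}\bP(x)/\bP(x')$. Its integral over $(0,1]$ is $\bP(x)/(\theta\bP(x'))=\Psi(x)/\Psi(x')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overshoot-LC}]
We use a convex combination of two sets, as in Borell's lemma \cite{Borell}. Put $s=D+\log(2/c)$, $d=u-v$ and $\lambda=d/(u+s)\in(0,1)$. Let
\[
A=\{f\in C:\max_{F'}f>u\},\qquad A'=\{f\in C:\max_{F'}|f|\le s\}.
\]
By (L), $\P(z_F\in A')\ge c-e^{D-s}=c/2$. Since $C$ is convex and $(1-\lambda)u-\lambda s=v$, every element of $(1-\lambda)A+\lambda A'$ lies in $C$ and exceeds $v$ somewhere on $F'$. Log-concavity, applied to compact subsets of $A$ and $A'$, gives $P_v\ge P_u^{1-\lambda}(c/2)^\lambda$.

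By (L) again, $2P_u/c\le2e^{D-u}/c=e^{s-u}$. Using $(u-s)/(u+s)\ge1-2s/u$ and $d\le u/4$, we obtain
\[
\frac{P_u}{P_v}\le\Big(\frac{2P_u}c\Big)^\lambda\le e^{-d(1-2s/u)}=e^{-d(1-2D/u)}\Big(\frac2c\Big)^{2d/u}\le e^{-d(1-2D/u)}\sqrt{\frac2c}.
\]
Since $\int_0^1\sqrt{2/c}\,dc=2\sqrt2<3$, Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\subsection{Control of FDR}
\label{sec:proof-FDR}

\begin{proof}[Proof of Theorems \ref{thm:FDR} and \ref{thm:LC}(i)]
Given the overshoot inequalities, this is the self-consistency argument of \cite{BR,WR}. Define
\[
e_k=\frac1{m(v_k)}\sum_t\frac1{p(y(t),v_k)},
\]
where the sum is over the false candidates above $v_k$. We first show that $\E e_k\le1$.

Let $\omega$ be the expectation of the random measure on $[0,\infty)$ that puts mass $1/m(v_k)$ at $-\log K(y(t),v_k)$ for each such candidate. By \eqref{eq:Vm} its total mass is at most one. For $\ell>0$, the set $\{u>v_k:K(u,v_k)<e^{-\ell}\}$ is either empty or of the form $(u_\ell,\infty)$ with $K(u_\ell,v_k)=e^{-\ell}$. In the first case $\omega(\ell,\infty)=0$. In the second, \eqref{eq:Vm} and the overshoot inequality give
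\[
\omega(\ell,\infty)=\E\left[\frac{V(u_\ell)}{m(v_k)}\right]\le\E\left[\frac{m_0(u_\ell)}{m_0(v_k)}\right]\le e^{-\ell}.
\]
The function $f(\ell)=2e^\ell/(2+\ell)^2$ is positive and increasing on $[0,\infty)$. Hence
\[
\E e_k=\int f\,d\omega\le\int_0^\infty f(\ell)e^{-\ell}\,d\ell=1.
\]

Suppose $R(\tu)\ge1$, and let $k$ satisfy the conditions in \eqref{eq:tu} at $\tu$. Each false candidate $t$ above $\tu$ has $m(v_k)p(y(t),v_k)\le\alpha\pi_kR(\tu)$. Summing the resulting bounds on $1/R(\tu)$ over these candidates gives $V(\tu)/R(\tu)\le\alpha\pi_ke_k$. So in all cases $V(\tu)/R(\tu)\le\alpha\sum_k\pi_ke_k$, and the right side has expectation at most $\alpha$.
\end{proof}

\subsection{Power}
\label{sec:proof-power}

For a level $u$ and $Q\ge1$, let $k$ be the smallest index with $v_k\ge u$, and define
\[
\Delta(u,Q)=\min\{u'\ge v_k:\ p(u',v_k)\le\alpha\pi_k/Q\}-u,
\]
with $\min\emptyset=\infty$.

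\begin{lemma}\label{lem:pathwise}
(i) If $u'=u+\Delta(u,Q)$ is finite and $m(u)\le QR(u')$, then $\tu\le u'$.

(ii) Let $0<\eta\le1/2$. If $u'=u+\Delta(u,3^Nb^2/\eta^2)$ is finite, then
\[
\Power_\SC\ge\Power(u')-\FDR(u)-3\eta.
\]
\end{lemma}

\begin{proof}
(i) We have $m(v_k)p(u',v_k)\le m(u)\alpha\pi_k/Q\le\alpha\pi_kR(u')$.

(ii) Let $G=\{V(u)\le(1-\eta)R(u)\}$. By Markov's inequality,
\[
\P(G^c)\le\FDR(u)/(1-\eta)\le\FDR(u)+2\eta.
\]
On $G$, \eqref{eq:b} gives $\eta R(u)\le bJ$, so $m(u)\le3^NbJ/\eta$ by \eqref{eq:mR}. If in addition $W(u')\ge\eta J$, then $R(u')\ge\eta J/b$ by \eqref{eq:b}. Part (i) then applies and gives $W(\tu)\ge W(u')$. Therefore, on every outcome,
\[
W(\tu)/J\ge W(u')/J-\eta-1_{G^c}.
\]
Take expectations.
\end{proof}

\begin{lemma}\label{lem:Delta}
(i) For the Gaussian choices, if $x=u-D\ge2$, then $\Delta(u,Q)\le4x^{-1}\log(20x^4Q/\alpha)$.

(ii) Let $u\to\infty$ with $\alpha,D$ fixed and $\log Q=O(\log u)$. Then $\Delta(u,Q)\le(1+o(1))\log(u^2Q)/u$ for the Gaussian choices, and $\Delta(u,Q)\le(1+o(1))\log(uQ)$ for the choices \eqref{eq:K-LC}.
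\end{lemma}

\begin{proof}
(i) Let $\Lambda=-\log\Psi=H-\log H$, so that $k=\lceil\Lambda(x)\rceil$ and $\Lambda'=h(1-1/H)$. We have $3<H(2)<4$, and $s<h(s)<2s$ for $s\ge2$. It follows that $k\le H(x)\le x^2$ and that $\Lambda'\ge x/2$ on $[x,\infty)$. In particular $1/\pi_k\le(k+3)^2\le4x^4$.

Take $d=4x^{-1}\log(20x^4Q/\alpha)$ and $\ell=\Lambda(x+d)-k$. Then $\ell\ge xd/2-1>0$, so $u+d>v_k$. Since $\frac12(2+\ell)^2e^{-\ell/2}\le8/e<3$,
\[
p(u+d,v_k)=\tfrac12(2+\ell)^2e^{-\ell}\le3e^{-\ell/2}\le5e^{-xd/4}=\frac\alpha{4x^4Q}\le\frac{\alpha\pi_k}Q.
\]

(ii) Let $T=\log(Q/(\alpha\pi_k))$, which tends to infinity. For large $T$, we have $p\le e^{-T}$ as soon as $-\log K\ge T+3\log T$. In the Gaussian case, $k\sim u^2/2$, so $T\sim\log(u^2Q)$, and $\Lambda(x+d)-k\ge(1-o(1))ud-1$. In the log-concave case, $k\sim u$, so $T\sim\log(uQ)=o(u)$, and for $d\ge1$,
\[
-\log K(u+d,v_k)\ge(1-2D/u)\min(d-1,u/3)-\log3.
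\]
Solving for $d$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:oracle} and \ref{thm:LC}(ii)]
In the Gaussian case, apply Lemma \ref{lem:pathwise}(ii) with $\eta=1/x$. Bound $u'-u$ by Lemma \ref{lem:Delta}(i) with $Q=3^Nb^2x^2$, and then use Lemma \ref{lem:anti}. This gives the power bound, and adding Theorem \ref{thm:FDR} gives the last assertion.

In the log-concave case take $\eta=1/u$. By Lemma \ref{lem:Delta}(ii), $\Delta(u,3^Nb^2u^2)\le4\log u$ for all $u$ beyond a level depending only on $\alpha,D,N,b$.
\end{proof}

\subsection{Optimal margin}
\label{sec:proof-margin}

\begin{proof}[Proof of Theorems \ref{thm:margin} and \ref{thm:LC}(iii)]
Lemma \ref{lem:pathwise}(i) and the monotonicity of $R$ show that the algorithm has margin $\delta$ whenever $\delta(u)\ge\Delta(u,Q)$ for large $u$. The upper bounds now follow from Lemma \ref{lem:Delta}(ii).

For the lower bounds, let $X_1,X_2,\dots$ be independent. Take them standard normal for Theorem \ref{thm:margin}, and with density $e^{-|x|}/2$ for Theorem \ref{thm:LC}. The $n$th model has $\mu=0$ and $2^n-1$ pixels at least $2r$ apart, of which $2^{n-i}$ carry the value $X_i$, for $i\le n$. It satisfies (G), respectively (L), for every $D\ge0$.

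Let $H_X(u)=-\log\P(X_1>u)$. In the normal case $H_X'(u)\sim u$ and $\log H_X(u)\sim2\log u$. In the Laplace case $H_X(u)=u+\log2$ for $u>0$. In both, the assumption on $\delta$ gives a constant $c<1$ such that
\begin{equation}\label{eq:increment}
H_X(u+\delta(u))-H_X(u)\le c\log H_X(u)\qquad\text{for large }u.
\end{equation}
Let $X_1^*<X_2^*<\cdots$ be the record values of the sequence. Then $H_X(X_k^*)=E_1+\dots+E_k$ with independent standard exponential $E_l$ \cite[Ch.~4]{Resnick}. Almost surely $H_X(X_k^*)/k\to1$, and $E_{k+1}>\log k$ infinitely often by the Borel--Cantelli lemma. By \eqref{eq:increment}, almost surely there is $k$ with
\[
X_k^*\ge u_0\qquad\text{and}\qquad X_{k+1}^*>X_k^*+\delta(X_k^*).
\]
Let $i$ be the index at which $X_{k+1}^*$ occurs, for the first such $k$, and let $u=X_k^*$. Then $X_l\le u$ for all $l<i$. So whenever $n\ge i$,
\[
m(u)\le\sum_{l=i}^n2^{n-l}<2\cdot2^{n-i}\le2R(u+\delta(u)).
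\]
By \eqref{eq:margin} the procedure makes a discovery, and all its discoveries are false. Its FDR is at least $\P(i\le n)$, which tends to one.
\end{proof}

\subsection{The isotropic example}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Splitting $\nu$ at $\lambda=L$ represents $z$ in law as $\sqrt{1-\beta}\,z_1+\sqrt\beta\,z_2$. Here $z_1$ and $z_2$ have unit variance, and their mean squared increments are at most $\|s-t\|^2$ and $\|s-t\|^2/L^2$ respectively. By the Sudakov--Fernique inequality, the expected supremum of $z_1$ on a unit cube and that of $z_2$ on $U$ are at most $N$. The Borell--TIS inequality and a union bound over unit cubes give
\begin{equation}\label{eq:sup}
\sup_Uz\le\sqrt{1-\beta}\,A+O_p(1)\le(1-\beta/2)A+O_p(1).
\end{equation}
Note that $\beta A\to\infty$.

(i) Condition (G) holds by \eqref{eq:D}, and $J=b=\sigma=1$. For $u=(1-\beta/3)A$, \eqref{eq:sup} gives $\FDR(u)\to0$. Since $a-u\to\infty$, $\Power(u)\to1$. Apply Theorems \ref{thm:FDR} and \ref{thm:oracle}.

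(ii) Given $z(t)=x$ and $\nabla z(t)=0$, the Hessian of $z$ is distributed as $Z-x\,{\rm Cov}(\nabla z(t))$, where the law of the random matrix $Z$ does not depend on $x$. By the Kac--Rice formula \cite{AT}, the density of the height of a local maximum is therefore $\phi$ times a nondecreasing function. Hence the exact p-value of a height $x>v$ is at least $\bP(x)$.

Let $u_1=(1-\beta/5)A$. With probability tending to one, $\sup_Uy\le u_1$, by \eqref{eq:sup} and because $y\le a+O_p(1)$ on $B(0,1)$. By the ergodic theorem, with probability tending to one there are at least $cL^N$ local maxima above $v$, for some $c>0$. On these two events, BH makes either no rejection or at least
\[
cL^N\bP(u_1)/\alpha\ge\exp\{c'(\log L)^{3/4}\}
\]
rejections, for some $c'>0$ and all large $L$.

By the Kac--Rice formula, the expected number of local maxima of $y$ in $B(0,1)$ is $O(a^N)$, which is a power of $\log L$. All other local maxima are false. So the false discovery proportion differs from the indicator of making a discovery by $o_p(1)$, and the claim follows by bounded convergence.
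\end{proof}

\end{document}
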